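# A Square-Root Law for Secrecy with Imperfect Randomness over Gaussian Wiretap Channels with Applications in Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real Gaussian wiretap channel when the encoder's only randomness is one string of unknown distribution and min-entropy rate at least $\alpha<1$. The designer chooses the length of the string. Secrecy is required for every pair of messages and every such distribution. Let $\gamma>1$ be the ratio of the eavesdropper's noise variance to the receiver's. For error probability $\epsilon>0$ and leakage $\delta>0$ in total variation, with $\epsilon+\delta<1$, we prove that the largest number of nats that $n$ channel uses can carry is
$$\Phi^{-1}\!\Big(\frac{1+\delta}{2}\Big)\sqrt{\frac{\gamma\,(\alpha\gamma-1)^+}{2(1-\alpha)}\;n}\;+\;o(\sqrt n).$$
Thus the secrecy capacity is zero for every $\alpha<1$. For $\alpha<1/\gamma$, not even one bit can be sent with vanishing error and leakage. The threshold and the order $\sqrt n$ extend to multiple-antenna channels whose eavesdropper matrix has full column rank. We apply the results to secure identification assisted by a finite correlated source, which the eavesdropper observes and on which the string may depend. The capacity is zero for $\alpha<1/\gamma$. For $1/\gamma<\alpha<1$, it lies between the common randomness capacity and the entropy of the sender's source.

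## 1 Introduction

In identification, the receiver only tests whether one message of its choice was sent. The number of messages can then be doubly exponential in the block length, and common randomness (CR) can raise the second-order exponent [2,3]. With a perfect private random generator, secrecy costs no identification rate whenever the wiretap channel has positive secrecy capacity [4,5].

Ezzine, Labidi, Deppe and Boche [1] determined the CR capacity of a finite source with communication over a Gaussian channel. They proposed it as a lower bound on the secure identification capacity when the eavesdropper observes the source and the sender has no local randomness, and they asked for the exact capacity (see also [6]). Their scheme sends a short tag with a wiretap code. The encoder of such a code is stochastic, and a source seen by the eavesdropper cannot supply its randomness. The sender therefore needs a private generator. We ask how good it has to be.

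The question applies equally to transmission over the wiretap channel [7,8]. Bloch and Kliewer [9] asked how sensitive wiretap codes are to imperfect randomness. They, and Watanabe and Oohama [10], found secrecy capacities under rate-limited randomness. Positive rates with a non-uniform generator are also obtained in [9]. In these results the distribution of the generator is fixed before the code is chosen.

In cryptography, a weak generator is specified only by a bound on its min-entropy, and one scheme must work for all distributions meeting the bound [18]. Over a noiseless channel, encrypting even one bit with such a key is impossible [11,12]. Weak randomness also undermines quantum key distribution [13]. To our knowledge, the limits of the Gaussian wiretap channel in this model were not known.

Our main contribution is to determine them to first order. Channel noise makes secrecy possible again when the min-entropy rate $\alpha<1$ exceeds $1/\gamma$, but only for order $\sqrt n$ nats. We find the exact constant, with a strong converse, as a consequence of a trade-off between the length of the random string and its missing entropy. Unlike in the square-root law of covert communication [14], the eavesdropper may know that a transmission takes place.

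For identification, it follows that the bound of [1] fails without private randomness and holds with any generator above the threshold. Moreover, for $\alpha<1$ the secure identification capacity is zero without the source. The correlated source, although public, is then what makes a positive rate possible.

Section 2 defines the models. Section 3 treats single-input single-output (SISO) and multiple-input multiple-output (MIMO) channels. Section 4 gives the application to identification, and Section 5 concludes. Three auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $[K]=\{1,\dots,K\}$, and $x^+=\max\{x,0\}$. The standard normal distribution function is $\Phi$, and $\xi$ denotes a standard Gaussian vector. Total variation distance takes values in $[0,1]$. Asymptotic statements refer to sequences of codes, and "w.h.p." means with probability $1-o(1)$.

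### 2.2 Gaussian Wiretap Channel Model

Alice sends $u\in\mathbb R^n$ with $\|u\|^2\le nP$, where $P>0$. Bob and Eve receive $u$ in white Gaussian noise of variances $\sigma^2$ and $\sigma'^2$. We assume
$$\gamma=\sigma'^2/\sigma^2>1,$$
which is the condition for positive secrecy capacity with perfect randomness. We scale so that $\sigma'=1$. One use of a complex channel counts as two real uses.

A *look of strength $t$* at $u$ is the vector $Z_t=tu+\sqrt t\,\xi$. Eve has a look of strength $1$, and Bob, after rescaling, has one of strength $\gamma$. The sum of independent looks at $u$ is a sufficient statistic for them, and their strengths add. A look can be degraded to any smaller strength.

### 2.3 Wiretap Codes with Imperfect Randomness

**Definition 1.** A code consists of codewords $u_i(s)$ for messages $i\in[M]$ and seeds $s\in[K]$, and disjoint decoding sets $\mathcal D_i$. We write $m=\ln M$ and $k=\ln K$. Only Alice sees the seed $S$, which is independent of the message and the noise.

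A distribution $Q$ on $[K]$ is *$\ell$-admissible* if $Q(s)\le e^{\ell}/K$ for all $s$. The code is *$(\ell,\epsilon,\delta)$-good* if, for every $\ell$-admissible distribution of $S$:

1. each message is decoded with error probability at most $\epsilon$;
2. Eve's output distributions for any two messages are within total variation distance $\delta$.

Condition 2 is the distinguishing form of semantic security [15]. Let $m^*(n,k,\ell)$ be the largest $m$ of a good code. A min-entropy rate $\alpha$ corresponds to $\ell=(1-\alpha)k$, so we put
$$m^*_\alpha(n)=\sup_K\, m^*\big(n,k,(1-\alpha)k\big).$$

*Remark 1.* The seed is all the randomness Alice has. If she also had an independent uniform string, she could apply a randomness extractor, and our converses would not apply.

### 2.4 CR-assisted Secure Identification

Let $(X^n,Y^n)$ be i.i.d. according to $P_{XY}$ on finite alphabets. Alice observes $X^n$, Bob observes $Y^n$, and Eve observes both.

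**Definition 2.** An $(n,N,\lambda)$ identification code consists of a number $K$, codewords $u_i(x^n,s)$ and sets $\mathcal D_i(y^n)$, for $i\in[N]$. For every family $Q(\cdot|x^n)$ of $(1-\alpha)k$-admissible seed distributions and all $i\ne j$, we require:

1. Bob's output lies in $\mathcal D_i(Y^n)$ with probability at least $1-\lambda$ if $i$ is sent, and at most $\lambda$ if $j$ is sent;
2. the joint distributions of $X^n$, $Y^n$ and Eve's output under $i$ and $j$ are within total variation distance $\lambda$.

The capacity $C^{\alpha}_{SID}$ is the supremum of the $R>0$ such that codes with $\ln\ln N\ge nR$ exist for every $\lambda>0$ and all large $n$. It is zero if there is no such $R$.

### 2.5 Standard Facts

**(F1)** For a Borel set $A$, the map $u\mapsto\Phi^{-1}(\mathbb P[u+\xi\in A])$ is $1$-Lipschitz or identically $\pm\infty$. This follows from the Neyman–Pearson lemma.

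**(F2)** We have $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$. If $f$ is $c$-Lipschitz, then $\mathbb P[f(\xi)\ge\mathbb Ef(\xi)+x]\le e^{-x^2/(2c^2)}$ for $x\geq0$ [16].

**(F3)** Let $U$ be a random vector with finitely many values. Put $\mathsf I(t)=I(U;Z_t)$ and $\operatorname{mmse}(t)=\mathbb E\|U-\mathbb E[U|Z_t]\|^2$. Then $\mathsf I'=\operatorname{mmse}/2$ [17]. Hence $\mathsf I$ is concave, $\mathsf I(t)\le t\,\mathsf I(1)$ for $t\ge1$, and $t\operatorname{mmse}(t)\le2H(U)$.

**(F4)** Let $(x_{A,s})_A$, for $s$ in a finite set, be independent bounded processes, and let $\varepsilon_s$ be independent uniform signs. Symmetrization and contraction [16, Ch. 11] give
$$\mathbb E\sup_A\sum_s\big(|x_{A,s}|-\mathbb E|x_{A,s}|\big)\le2\,\mathbb E\sup_A\sum_s\varepsilon_sx_{A,s}.$$

## 3 Secrecy with Imperfect Randomness

### 3.1 SISO Case

Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$, and put $a=\Phi^{-1}\big(\frac{1+\delta}2\big)$.

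**Theorem 1 (square-root law).** *For $0\le\alpha<1$,*
$$\lim_{n\to\infty}\frac{m^*_\alpha(n)}{\sqrt n}=\Gamma:=a\sqrt{\frac{\gamma(\alpha\gamma-1)^+}{2(1-\alpha)}}.$$

**Theorem 2 (trade-off).** *If $\ell\to\infty$, $k=o(n)$ and $\limsup\ell/k<1-1/\gamma$, then*
$$m^*(n,k,\ell)=(1+o(1))\min\Big\{(\gamma-1)k-\gamma\ell,\ \frac{\gamma a^2n}{2\ell}\Big\}.$$
*For arbitrary $k$, the condition $\ell\to\infty$ alone implies $m^*(n,k,\ell)=o(n)$.*

**Theorem 3 (one bit).** *For $\alpha<1/\gamma$ there is $\lambda_0>0$ with the following property. No two-message code, of any length, power and seed size, has both error probabilities at most $\lambda_0$ under the uniform seed and leakage at most $\lambda_0$ under all $(1-\alpha)k$-admissible seeds.*

#### Direct Proof

**Proposition 1.** *Fix $\eta\in(0,1)$. Suppose that $m,\ell\to\infty$, $k=o(n)$, and*
$$m\le(\gamma-1-\eta)k-\gamma\ell,\qquad m\ell\le(1-\eta)\gamma a^2n/2 .$$
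*Then $(\ell,\epsilon,\delta)$-good codes exist for large $n$.*

*Proof.* Each codeword has two parts. The first depends only on the seed. The second carries the message and is spread thinly over almost all channel uses.

**Construction.** Put $\beta=\eta/(2\gamma)$ and
$$E_1=\frac{2(1+\beta)k}{\gamma},\qquad E_2=\frac{2(1+\beta)m}{\gamma},\qquad E=E_1+E_2 .$$
Let $n_1=\lceil\sqrt{kn}\rceil$, $n_2=n-n_1$ and $p=E_2/n_2$. The hypotheses give
$$E/2\le k-\ell-\beta k,\qquad \limsup p\ell<a^2,\qquad p\to0. \tag{1}$$

Among $e^{O(k)}$ independent standard Gaussian vectors in dimension $d$, with $d/k\to\infty$, w.h.p. all squared norms are $(1+o(1))d$ and all pairwise inner products are $o(d)$. We can thus fix vectors $w_0(s)\in\mathbb R^{n_1}$ with squared norms $(1+o(1))E_1$ and pairwise inner products $o(E_1)$.

For $i\in[M]$, draw $w_i(s)\sim\mathcal N(0,pI_{n_2})$ independently, and set
$$u_i(s)=(w_0(s),w_i(s)).$$
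W.h.p. the $w_i(s)$ have squared norms $(1+o(1))E_2$ and pairwise inner products $o(E_2)$. On this event the power constraint holds, since $E=o(n)$.

**Reliability.** Choose $\kappa>0$ with $(1-\kappa)^2(1+\beta)>1$. Given $y=u_i(s)+\xi/\sqrt\gamma$, Bob accepts the pair $(j,s')$ if
$$\langle y,u_j(s')\rangle\ge(1-\kappa)E\quad\text{and}\quad\langle y,(0,w_j(s'))\rangle\ge(1-\kappa)E_2 .$$
He decodes if exactly one pair is accepted. The true pair is accepted w.h.p. because $E_2\to\infty$. Apply the first test to wrong pairs with $s'\ne s$, and the second to those with $s'=s$. Some wrong pair is accepted with probability at most
$$MK\,e^{-(1-\kappa-o(1))^2\gamma E/2}+M\,e^{-(1-\kappa-o(1))^2\gamma E_2/2}\to0 .$$
This is uniform in $(i,s)$, so it holds for every seed distribution.

**Secrecy.** Let $L=\lfloor Ke^{-\ell}\rfloor$. Every admissible distribution is a mixture of uniform distributions on $L$-element sets [18]. There are at most $(eK/L)^L\le e^{L(\ell+2)}$ such sets. We combine a covering estimate with a union bound, as in [19].

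Put $f_A(u)=\mathbb P[u+\xi\in A]$. Fix $B>0$, and let $g_A$ be $\Phi^{-1}(f_A)$ clipped to $[-B,B]$. It is $1$-Lipschitz by (F1). For an $L$-element set $\mathcal S$ and $i\ne j$, define
$$\Delta=\sup_A\frac1L\sum_{s\in\mathcal S}\big|g_A(u_i(s))-g_A(u_j(s))\big| .$$
We have $|f_A-\Phi(g_A)|\le\Phi(-B)$ and $\Phi(x)-\Phi(x')\le2\Phi(|x-x'|/2)-1$. Since $\Phi$ is concave on $[0,\infty)$, the leakage between $i$ and $j$ for a seed uniform on $\mathcal S$ is at most
$$2\Phi(\Delta/2)-1+2\Phi(-B). \tag{2}$$

We first show that $\mathbb E\Delta\to0$, uniformly in $\mathcal S,i,j$. The function $g_A$ is a $C_B$-Lipschitz function of $f_A$, with $C_B=1/\Phi'(B)$. By (F2), $\mathbb E|f_A(u_i(s))-f_A(u_j(s))|\le\sqrt{2p}$. Writing $\varphi_u$ for the density of $u+\xi$, we obtain from (F4)
$$\frac{\mathbb E\Delta}{C_B}\le\sqrt{2p}+4\,\mathbb E\int\Big|\frac1L\sum_{s\in\mathcal S}\varepsilon_s\varphi_{u_i(s)}\Big| .$$

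Put $\theta=(E+\beta k)/2$, and let $\tilde\varphi_u$ be the restriction of $\varphi_u$ to $\{\varphi_u\le e^\theta\varphi_0\}$. The discarded mass is $\mathbb P[\|u\|^2/2+\langle u,\xi\rangle>\theta]$, whose mean tends to zero for $u=u_i(s)$. By Cauchy–Schwarz and (1), the retained part contributes at most
$$\Big(\frac1{L^2}\sum_{s\in\mathcal S}\int\frac{\tilde\varphi_{u_i(s)}^2}{\varphi_0}\Big)^{1/2}\le\sqrt{e^\theta/L}\to0$$
to the expected integral. Hence $\mathbb E\Delta\to0$.

As a function of the standard Gaussian vectors $w_i(s)/\sqrt p$ and $w_j(s)/\sqrt p$, the quantity $\Delta$ is $\sqrt{2p/L}$-Lipschitz. By (F2),
$$\mathbb P\big[\Delta>\mathbb E\Delta+2\sqrt{p(\ell+3)}\big]\le e^{-L(\ell+3)} .$$
The union bound over $\mathcal S,i,j$ is $M^2e^{-L}$. It tends to zero, since $L\ge e^{\beta k}/2$ and $m=O(k)$. So w.h.p. every $\Delta/2$ is at most $\sqrt{p\ell}+o(1)$. By (1), the bound (2) is below $\delta$ for large $B$ and $n$. ∎

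#### Converse Proof

The converse never uses the power constraint. We first turn unfavourable seed distributions into a communication problem.

Call a set $\mathcal S\subset[K]$ *dense* if $|\mathcal S|/K$ is bounded away from zero. An event that holds w.h.p. for the uniform seed also holds w.h.p. for a seed uniform on a dense set.

Fix two messages, named $1$ and $2$, and let $S$ be uniform on a dense set $\mathcal S$. In an *attack of cost $c$*, a helper sees $S$ and sends Eve one of at most $e^c$ values. The two share unlimited independent randomness. The helper sees neither the message nor Eve's output. Eve then guesses the message, and her *advantage* is one minus the sum of her two error probabilities.

**Lemma 1.** *Suppose the leakage is at most $\delta$ for all $\ell$-admissible seeds. If $\ell-c\to\infty$, then every attack of cost $c$ has advantage at most $\delta+o(1)$.*

*Proof.* Fix the shared randomness. The helper's value splits $\mathcal S$ into at most $e^c$ classes. On a class with at least $Ke^{-\ell}$ elements, the seed is admissible. The other classes have total probability at most $e^{c-\ell}K/|\mathcal S|\to0$. ∎

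The next three lemmas are proved in the appendix. The first says that a decision threshold can be sent at constant cost.

**Lemma 2.** *Let $\zeta\in(0,1)$, and let the helper know two reals $\mu_1\neq\mu_2$. At a cost depending only on $\zeta$, he can describe a map $\chi:\mathbb R\to\{1,2\}$ that has the following property with probability at least $1-\zeta$. For every $z$ within $1/\zeta$ of $\{\mu_1,\mu_2\}$ and farther than $\zeta$ from their midpoint, $\chi(z)$ is the index of the nearer $\mu_b$.*

Let $V$ be generated from $S$ with density $p(v|s)$, independently of the message and the channel noise. We say that $V$ has *price $c\ge0$ under message $b$* if, for some conditional density $q$,
$$\ln\frac{p(V|S)}{q(V|Z_1)}\le c\quad\text{w.h.p. when $b$ is sent.} \tag{3}$$

**Lemma 3.** *Suppose (3) holds and $\rho\to\infty$. At cost $c+\rho$, the helper can generate $V$ and let Eve compute an output such that:*

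- *under either message, the output is w.h.p. either $V$ or a failure symbol;*
- *under message $b$, the output is w.h.p. $V$.*

On a failure symbol, Eve stops and guesses the message other than $b$. This adds only $o(1)$ to each error probability. We may therefore analyse an attack as if she always received $V$, *under both messages*.

**Lemma 4.** *Let $W$ be uniform on a finite set $\mathcal W$. Let $\imath_t$ be the information density between $W$ and a look of strength $t\ge1$ at $u(W)$, and put $\bar\imath_t=\mathbb E[\imath_t|W]$. Then*
$$\mathbb E(\imath_t-\bar\imath_t)^2\le2\ln|\mathcal W|,\qquad \mathbb P[\bar\imath_t>t\,\bar\imath_1+x]\le e^{-x}\quad(x>0).$$

For a given code, let $p_t(z|i,s)$ be the density of a look at $u_i(s)$. Let $p_t(z|i)$ be its average over all $K$ seeds, and $p_t(z)$ the further average over messages. Put
$$\imath_t=\ln\frac{p_t(Z_t|i,s)}{p_t(Z_t|i)},\qquad \jmath_t=\ln\frac{p_t(Z_t|i,s)}{p_t(Z_t)} .$$
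Bars denote means given $(i,s)$. Being a divergence, $\bar\imath_t$ is nonnegative and nondecreasing in $t$. It is also at most $k$.

In (3), take for $q$ the conditional density under message $b$ and a seed uniform on $[K]$. The logarithm in (3) then equals
$$\begin{cases}k-\imath_1&\text{if }V=S,\\ \imath_{1+t}-\imath_1&\text{if $V$ is a look of strength $t$ at }u_b(S).\end{cases} \tag{4}$$
In the second line $Z_{1+t}=Z_1+V$, and we have used sufficiency.

**The bound for long seeds.** We first show that codewords with the same seed must be close. The helper names the best of many Gaussian samples, a device also used for correlation estimation in [21].

**Lemma 5.** *Let $\ell\to\infty$ and $\ell=o(n)$. Suppose the leakage is at most $\delta$ for all $\ell$-admissible seeds, and $\|u_1(s)-u_2(s)\|\ge d$ on a dense set. Then $d^2\le(2+o(1))a^2n/\ell$.*

*Proof.* Share $\lfloor e^{\ell-\sqrt\ell}\rfloor$ standard Gaussian vectors. W.h.p. all have norm at most $\sqrt n+2\sqrt\ell$, and one has inner product at least $(1-o(1))d\sqrt{2\ell}$ with $u_2(S)-u_1(S)$. The helper names it. Let $v$ be its normalization.

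Under message $b$, the statistic $\langle v,Z_1\rangle$ is normal with variance $1$ and mean $\mu_b=\langle v,u_b(S)\rangle$. The helper knows both means. Lemma 2 yields an attack of cost $\ell-\sqrt\ell+O(1)$ with advantage at least
$$2\Phi\big((1-o(1))\,d\sqrt{\ell/(2n)}\big)-1-O(\zeta)-o(1).$$
Apply Lemma 1 and let $\zeta\to0$. ∎

**Proposition 2.** *If $\ell\to\infty$ and $\ell=o(n)$, then good codes satisfy $m\le(1+o(1))\gamma a^2n/(2\ell)$, whatever $k$ is.*

*Proof.* Put $c_0=(1-\epsilon)/2$. Call $u_i(s)$ *decodable* if it leads to $\mathcal D_i$ with probability at least $c_0$. At least a fraction $c_0$ of all codewords are decodable.

Consider a ball of radius $r$ containing a decodable $u_i(s)$. By (F1), sending its centre leads to $\mathcal D_i$ with probability at least $\Phi(\Phi^{-1}(c_0)-\sqrt\gamma\,r)$. The $\mathcal D_i$ are disjoint. So for each seed, the number of decodable codewords in the ball is at most
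$$\exp\big((1+o(1))\gamma r^2/2\big)\qquad(r\to\infty). \tag{5}$$

Fix $\beta>0$ and put $d^2=2(1+\beta)a^2n/\ell$. By Lemma 5, the fraction of seeds with $\|u_i(s)-u_j(s)\|>d$ tends to zero uniformly in $i,j$. Hence some seed has at least $c_0M/2$ decodable codewords, among which only a fraction $o(1)$ of the pairs are farther apart than $d$.

One of these codewords is within $d$ of all but a fraction $o(1)$ of the others. Discard the exceptions. The remaining set has diameter at most $2d$, so its mean squared pairwise distance is at most $(1+o(1))d^2$. Its mean squared distance to its centroid is half of that.

By Markov's inequality, a fraction at least $\beta/(1+\beta)-o(1)$ of this set lies in a ball with $r^2=(1+\beta)d^2/2$. Now (5) gives $m\le(1+o(1))(1+\beta)^2\gamma a^2n/(2\ell)$. Let $\beta\to0$. ∎

**The bound for short seeds.** The helper can reveal the seed, or he can supply the look of strength $\gamma-1$ that separates Eve from Bob. We show that one of the two is affordable. The difficulty is that he does not know at which codeword to look. Convexity resolves it.

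**Proposition 3.** *If $m\to\infty$ and $k=O(m)$, then good codes satisfy $m\le(\gamma-1)k-\gamma\ell+o(m)$.*

*Proof.* Otherwise there is $\eta>0$ such that, along a subsequence,
$$(\gamma-1)k-m\le\gamma(\ell-\eta m). \tag{6}$$
Put $\tau=m^{3/4}$.

*Step 1: one of the two prices is low.* Draw $(i,s)$ uniformly. Since the decoding sets are disjoint,
$$\mathbb P\big[\text{correct decoding},\ p_\gamma(Z_\gamma|i)\le e^{m-\tau}p_\gamma(Z_\gamma)\big]\le e^{-\tau}.$$
So $\jmath_\gamma-\imath_\gamma\ge m-\tau$ with probability at least $1-\epsilon-e^{-\tau}$.

The set $\{p_1(\cdot|i)>e^\tau p_1\}$ has $p_1$-measure at most $e^{-\tau}$, and $p_1(\cdot|i)$ is within $\delta$ of $p_1$. So $\jmath_1-\imath_1\le\tau$ with probability at least $1-\delta-e^{-\tau}$.

By Lemma 4, these four densities are w.h.p. within $\tau$ of their means, and w.h.p. $\bar\jmath_\gamma\le\gamma\bar\jmath_1+\tau$. Hence the set $\mathcal G$ of pairs $(i,s)$ with
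$$\bar\jmath_\gamma-\bar\imath_\gamma\ge m-3\tau,\qquad \bar\jmath_1-\bar\imath_1\le3\tau,\qquad \bar\jmath_\gamma\le\gamma\bar\jmath_1+\tau$$
has probability at least $1-\epsilon-\delta-o(1)$. On $\mathcal G$,
$$(\gamma-1)(k-\bar\imath_1)+(\bar\imath_\gamma-\bar\imath_1)\le(\gamma-1)k-m+O(\tau).$$
By (6), it follows that
$$0\le\min\{k-\bar\imath_1,\ \bar\imath_\gamma-\bar\imath_1\}\le c^*,\qquad c^*=\ell-\eta m+O(\tau). \tag{7}$$

*Step 2: choice of two messages.* Let $\hat u(z)$ be the posterior mean of the codeword given $Z_1=z$. Let $\hat u_i(z)$ be its posterior mean given $Z_\gamma=z$ and the message $i$. Draw a second message $j$ uniformly and independently. When $i$ is sent, the following hold w.h.p.:

- the four densities are within $\tau$ of their means;
- $\hat u(Z_1)$ and $\hat u_i(Z_\gamma)$ are within $\tau$ of $u_i(s)$, by (F3);
- $p_\gamma(Z_\gamma|j)\le e^\tau p_\gamma(Z_\gamma)$, by Markov's inequality over $j$.

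By Cauchy–Schwarz, $(i,s)$ and $(j,s)$ both lie in $\mathcal G$ with probability at least $\mathbb P[\mathcal G]^2$. By averaging, there are two messages, named $1$ and $2$, such that the three statements hold w.h.p. in both orders and
$$\mathcal S=\{s:(1,s),(2,s)\in\mathcal G\}$$
is dense. Write $b'=3-b$. For $S$ uniform on $\mathcal S$, under message $b$,
$$\ln\frac{p_\gamma(Z_\gamma|b)}{p_\gamma(Z_\gamma|b')}\ge m-6\tau\ge\frac m2\quad\text{w.h.p.} \tag{8}$$
The two messages are thus distinguishable with vanishing error, so $\|u_1(S)-u_2(S)\|\to\infty$ in probability.

*Step 3: the attacks.* We construct an attack of cost at most $\ell-\eta m+o(m)$ with advantage arbitrarily close to $1$. This contradicts Lemma 1. After shrinking $\mathcal S$ to a dense subset, we may assume that a single one of the cases below holds throughout $\mathcal S$.

*Case 1: $k-\bar\imath_1(b,s)\le c^*$ for a fixed $b$.* By (4), the seed has price $c^*+\tau$ under $b$. Knowing it, Eve has advantage tending to $1$.

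In the remaining cases, Case 1 fails for both messages. By (7) and (4), for each $b$, a look of strength $\gamma-1$ at $u_b(S)$ then has price $c^*+2\tau$ under $b$.

The helper first sends a weak look $V_0$ at $u_1(S)$, of strength $t=m^{-1/4}$. For a seed uniform on $[K]$ and message $1$, the corresponding logarithm in (3) has mean at most $tk$ by (F3). It is below $-x$ with probability at most $e^{-x}$, so its negative part has mean at most $1$. By Markov's inequality, $V_0$ has price $m^{7/8}$ under message $1$.

Let $\bar u$ be the posterior mean of $u_1(S)$ given $V_0$, computed for the uniform seed. Its mean squared error is at most $2k/t=O(m^{5/4})$. Thus $\|\bar u-u_1(S)\|\le\tau$ w.h.p.

*Case 2: $\|u_1(s)-u_2(s)\|>5\tau$.* W.h.p., $\|\hat u(Z_1)-\bar u\|$ is at most $2\tau$ under message $1$ and exceeds $3\tau$ under message $2$. The advantage tends to $1$. The cost $o(m)$ is within the budget, since $c^*\ge0$.

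*Case 3: $\|u_1(s)-u_2(s)\|\le5\tau$.* Define
$$F_b(z)=\ln p_\gamma(z|b)+\frac{\|z\|^2}{2\gamma}-\langle\bar u,z\rangle,\qquad \tilde F_b(z)=\inf_{z'}\big\{F_b(z')+7\tau\|z-z'\|\big\}.$$
The function $F_b$ is the logarithm of a sum of exponentials of affine functions. It is therefore convex, and its gradient is $\hat u_b-\bar u$. Always $\tilde F_b\le F_b$. If $\|\nabla F_b(z)\|\le7\tau$ at some $z$, then $\tilde F_b(z)=F_b(z)$, and $\tilde F_b$ is finite, convex and $7\tau$-Lipschitz.

Put $z_b=\gamma u_b(S)+\sqrt\gamma\,\xi$, with the same $\xi$ for both $b$. W.h.p. $\|\nabla F_b(z_b)\|\le7\tau$ for both $b$. Then (8) gives
$$\sum_{b}\big[\tilde F_b(z_b)-\tilde F_b(z_{b'})\big]\ge(F_1-F_2)(z_1)+(F_2-F_1)(z_2)\ge m\quad\text{w.h.p.}$$
Let
$$\tilde z_b=(1-1/\gamma)z_b+z_{b'}/\gamma=z_b+u_{b'}(S)-u_b(S).$$
By convexity,
$$\sum_b\big[\tilde F_b(z_b)-\tilde F_b(\tilde z_b)\big]\ge m/\gamma\quad\text{w.h.p.}$$

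Given $(S,V_0)$, each of these four terms has standard deviation at most $7\sqrt\gamma\,\tau=o(m)$, by (F2). So w.h.p. there is $b=b(S,V_0)$ for which the conditional means of $\tilde F_b(z_b)$ and $\tilde F_b(\tilde z_b)$ differ by at least $m/(3\gamma)$.

The helper announces this $b$ and sends a look $V$ of strength $\gamma-1$ at $u_b(S)$. Given $(S,V_0)$, the vector $Z_1+V$ is distributed as $z_b$ under message $b$ and as $\tilde z_b$ under message $b'$. Eve computes
$$\tilde F_b(Z_1+V)/(7\sqrt\gamma\,\tau).$$
This statistic has conditional variance at most $1$. The helper knows its two conditional means, and their distance tends to infinity. Lemma 2 gives advantage $1-O(\zeta)-o(1)$. The total cost is $c^*+o(m)$. ∎

*Proof of Theorem 2.* Proposition 1 gives the lower bound. Proposition 2 gives the second upper bound. For the first, apply Proposition 3 to any subsequence on which $m$ exceeds $(\gamma-1)k-\gamma\ell$, where necessarily $k=O(m)$.

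A good code remains good when $\ell$ is decreased. The last assertion therefore follows from Proposition 2 with $\min\{\ell,\sqrt n\}$ in place of $\ell$. ∎

*Proof of Theorem 1.* For $\ell=(1-\alpha)k$, we have $(\gamma-1)k-\gamma\ell=(\alpha\gamma-1)k$. If $\alpha\gamma>1$, take $k\sim\Gamma\sqrt n/(\alpha\gamma-1)$. Both terms in Theorem 2 are then asymptotic to $\Gamma\sqrt n$.

Conversely, consider good codes with $m/\sqrt n$ bounded away from zero. Proposition 2, applied with $\min\{\ell,n^{3/4}\}$, shows that $k=O(\sqrt n)$. Proposition 3 then gives $(1-o(1))m\le(\alpha\gamma-1)k$. Thus $\alpha\gamma>1$ and
$$\ell\ge(1-o(1))\frac{1-\alpha}{\alpha\gamma-1}\,m .$$
Substituting this in Proposition 2 gives $m^2\le(1+o(1))\Gamma^2n$. ∎

*Proof of Theorem 3.* Suppose that a sequence of two-message codes has error $\epsilon\to0$ under the uniform seed and leakage $\delta\to0$ for $\ell=(1-\alpha)k$.

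Assume first that $K$ is bounded along a subsequence. Every codeword has error at most $K\epsilon$, so $\min_{s,s'}\|u_1(s)-u_2(s')\|\to\infty$. Eve then succeeds w.h.p. by choosing the nearest codeword, a contradiction. Hence $k\to\infty$.

Choose $\gamma'>\gamma$ with $\alpha\gamma'<1$, and put $c=(1-1/\gamma')k$. By Lemma 1, attacks of cost $c+o(k)$ have vanishing advantage.

Suppose that $\bar\imath_1(b,s)\ge k/\gamma'$ on a third of the seeds, for some $b$. On that set the seed has price $c+o(k)$, by (4) and Lemma 4. Reliability implies $\|u_1(S)-u_2(S)\|\to\infty$ in probability, so Eve's advantage tends to $1$. This is impossible.

Therefore $\bar\imath_1(b,s)<k/\gamma'$ for both $b$ on a set $\mathcal S$ containing a third of the seeds. By (4) and Lemma 4, on $\mathcal S$ a look of fixed strength $t$ at $u_b(S)$ has price $tk/\gamma'+o(k)$ under $b$.

For $x\in[0,1]$, put $u^x=(1-x)u_1(S)+xu_2(S)$. Let $\psi(x)$ be the probability that Bob decodes message $1$ when $u^x$ is sent. Then $\psi(0)\to1$ and $\psi(1)\to0$.

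Fix $g\in[\gamma,\gamma']$ and $x\in[0,1-1/g]$. The helper sends a look of strength $g-1-gx$ at $u_1(S)$ and a look of strength $gx$ at $u_2(S)$. The cost is at most $c+o(k)$. Eve adds both to $Z_1$. The sum is a look of strength $g$ at $u^x$ under message $1$, and at $u^{x+1/g}$ under message $2$. She degrades it and applies Bob's decoder. Lemma 1, applied to this test and its complement, gives
$$\psi(x)-\psi(x+1/g)\to0. \tag{9}$$

Put $h=1/\gamma$ and $\nu=(1-h)/r$, with an integer $r$ so large that $h-\nu\ge1/\gamma'$. The path
$$0,\ h,\ \nu,\ \nu+h,\ 2\nu,\ \dots,\ r\nu,\ 1$$
stays in $[0,1]$, and each of its $2r+1$ steps has length $h$ or $h-\nu$. Applying (9) to each step gives $\psi(0)-\psi(1)\to0$, a contradiction. ∎

*Example 1.* Let $\gamma=4$ and $\delta=0.01$. A generator of min-entropy rate $0.99$ supports about $0.30\sqrt n$ nats, whatever the power. Below rate $1/4$, no bit can be sent with vanishing error and leakage.

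### 3.2 MIMO Case

Let the input be $\boldsymbol T\in\mathbb C^{N_T}$. Bob and Eve receive $\mathbf H\boldsymbol T$ and $\mathbf G\boldsymbol T$ in white circularly symmetric Gaussian noise of variances $\sigma^2$ and $\sigma'^2$. The matrices are fixed and known, and $\mathbf G$ has full column rank. Assume that
$$\gamma:=\max_{v\ne0}\frac{\|\mathbf Hv\|^2/\sigma^2}{\|\mathbf Gv\|^2/\sigma'^2}>1 .$$

**Corollary 1.** *Theorem 3 holds with this $\gamma$. For $0\le\alpha<1$,*
$$\sqrt2\,\Gamma\le\liminf\frac{m^*_\alpha(n)}{\sqrt n}\le\limsup\frac{m^*_\alpha(n)}{\sqrt n}\le\sqrt{2N_T}\,\Gamma .$$

*Proof.* Beamforming along a maximizing $v$ gives $2n$ real SISO uses with ratio $\gamma$.

For the converse, take $(\mathbf G^{\mathsf H}\mathbf G)^{1/2}\boldsymbol T$ as the input. After scaling, Eve's output is equivalent to a look of strength $1$ in dimension $2N_Tn$. By the definition of $\gamma$, Bob's output can be simulated from a look of strength $\gamma$. The SISO converses apply. ∎

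A single beam thus attains the optimal threshold and the optimal order of growth.

## 4 Application: CR-assisted Secure Identification

We return to the real SISO channel, whose capacity is $C(P)=\frac12\ln(1+P/\sigma^2)$. The CR capacity [3,1] is
$$C_{CR}(P)=\max\{I(U;X):\ U-X-Y,\ \ I(U;X)-I(U;Y)\le C(P)\}.$$

**Theorem 4.**

*(a) If $\alpha<1/\gamma$, then $C^\alpha_{SID}=0$. For small $\lambda$, there is no code with two identities.*

*(b) If $1/\gamma<\alpha<1$, then $C_{CR}(P)\le C^\alpha_{SID}\le H(X)$. In particular, $C^\alpha_{SID}=H(X)$ when $C(P)\ge H(X|Y)$, and $C^\alpha_{SID}=0$ when there is no source.*

*Proof.* (a) For fixed $(x^n,y^n)$, the identities $1,2$ and the set $\mathcal D_1(y^n)$ form a two-message code. Under the uniform seed, the sum of its error probabilities has mean at most $2\lambda$ over the source.

Its worst-case leakage has mean at most $\lambda$, because Eve knows the source and $Q(\cdot|x^n)$ can be chosen separately for each $x^n$. Hence some $(x^n,y^n)$ gives error and leakage at most $3\lambda$. Theorem 3 excludes this for $\lambda\le\lambda_0/3$.

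(b) *Direct part.* We use the colouring method of [2,4], as in [1]. Fix $0<R<C_{CR}(P)$ and $0<\lambda<1/2$. The construction of [3], as carried out in [1, Sect. 3.1], gives a function $J$ of $X^n$ with two properties:

- Bob recovers $J$ w.h.p. from $Y^n$ and an index whose rate is bounded below $C(P)$;
- every value of $J$ has probability at most $e^{-nR}$, except for one value of probability $o(1)$.

By Theorem 1, there is a good code of some fixed length $n_0$ with $M\ge1/\lambda$ and $\epsilon=\delta=\lambda$.

Give each identity $i$ an independent uniformly random map $\pi_i$ from the values of $J$ to $[M]$. For $i\ne j$, Hoeffding's inequality shows that the nonexceptional values on which $\pi_i=\pi_j$ have mass above $2/M$ with probability at most $\exp(-2e^{nR}/M^2)$. So there are $N=\lfloor\exp(e^{nR}/M^2)\rfloor$ maps for which this never happens.

Alice sends the index with a deterministic channel code in $n-n_0$ uses. She then sends $\pi_i(J)$ with the good code. To test for $j$, Bob compares the decoded value with $\pi_j$ of his estimate of $J$. Both errors are at most $3\lambda+o(1)$.

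Given the source, the first phase depends on neither the identity nor the seed, and the second has leakage at most $\lambda$. Since $\lambda$ is arbitrary, $R$ is achievable.

*Converse part.* Take codes with $N\ge2$ and $\lambda\to0$. As in (a), extract two-message codes with vanishing error and leakage. For half of the seeds, their codewords are at distance at least $d$, for some $d\to\infty$. We may take $d\le\sqrt n$.

Suppose $k/n$ is bounded away from zero along a subsequence. Then Lemma 5 applies with $\ell=n/d$ and $\delta=1/2$. It gives $d^2=O(d)$, which is false. Hence $k=o(n)$.

Round all codewords to a grid of mesh $1/n$. This changes Bob's output distributions by $o(1)$ and leaves $e^{O(n\ln n)}$ possible codewords. Fix a set of $e^{nH(X)+o(n)}$ source sequences with probability $1-o(1)$.

Two identities cannot have the same rounded codewords for all these sequences and all seeds, since Bob could not tell them apart. Thus
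$$\ln N\le K\,e^{nH(X)+o(n)}\,O(n\ln n)=e^{nH(X)+o(n)}. \qquad ∎$$

*Remark 2.* A deterministic encoder is the case $K=1$, to which (a) applies regardless of the power constraint. Suppose the secrecy condition of [1] is imposed on every test of the eavesdropper, as in [4]. Then the capacity of that model is zero, so the bound in [1, Proposition 3] needs private randomness as an additional hypothesis. Part (b) shows that any min-entropy rate above $\sigma^2/\sigma'^2$ suffices. For fixed $\lambda$, the seed length need not grow with $n$.

## 5 Conclusions

When the encoder's only randomness is a string of unknown distribution and min-entropy rate $\alpha<1$, the Gaussian wiretap channel has zero secrecy capacity. Above the threshold $\alpha=\sigma^2/\sigma'^2$, it carries $(\Gamma+o(1))\sqrt n$ nats. Below the threshold, it cannot carry one bit with vanishing error and leakage. Secure identification needs only a short secret tag, so above the threshold it still achieves the full CR rate of a public source.

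We have not settled one-bit secrecy at the threshold itself, the exact constant for $N_T>1$, or the exact identification capacity when $C(P)<H(X|Y)$. Our codes are obtained by random selection, and explicit constructions remain to be found.

## Appendix

### A.1 Proof of Lemma 2

Cut $\mathbb R$ into intervals of length $\zeta$. The requirement prescribes the value of $\chi$ on at most $r=\lceil4/\zeta^2\rceil+4$ intervals. Each of them lies on one side of the midpoint, so the prescriptions are consistent.

Share $\lceil2^r\ln(1/\zeta)\rceil$ independent uniformly random two-colourings of the intervals. With probability at least $1-\zeta$, one of them fits, and the helper sends its index. ∎

### A.2 Proof of Lemma 3

This is a one-way form of the sampling protocol of Braverman and Rao [20]. Put $r=\lfloor e^{\rho/3}\rfloor$. Share independent points $(V_j,U_j)$, $j\ge1$, uniformly distributed under the graph of $\sum_{s\in[K]}p(\cdot|s)$. This region has measure $K$.

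The helper takes the first $j$ with $U_j\le p(V_j|S)$ and sets $V=V_j$. Then $V$ has the required distribution, and $\mathbb P[j>rK]\le e^{-r}$. He sends the value at $j$ of a shared uniformly random function with $\lceil r^2e^c\rceil$ values. For large $\rho$, the cost is at most $c+\rho$.

Eve looks for the first $j'\le rK$ that has this function value and satisfies $U_{j'}\le e^cq(V_{j'}|Z_1)$. She outputs $V_{j'}$, or the failure symbol if there is no such index.

The points are independent of $Z_1$. Hence the expected number of indices $j'\le rK$ satisfying her inequality is at most $re^c$. Under either message, some $j'\ne j$ therefore passes both checks with probability at most $1/r$. Under message $b$, the index $j$ passes w.h.p., by (3). ∎

### A.3 Proof of Lemma 4

Given $W=w$,
$$\imath_t=-\ln\frac1{|\mathcal W|}\sum_{w'}\exp\Big(\sqrt t\,\langle\xi,u(w')-u(w)\rangle-\frac t2\|u(w')-u(w)\|^2\Big).$$
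Its gradient in $\xi$ is $\sqrt t\,\big(u(w)-\mathbb E[u(W)|Z_t]\big)$. By (F2) and (F3),
$$\mathbb E(\imath_t-\bar\imath_t)^2\le t\operatorname{mmse}(t)\le2\ln|\mathcal W| .$$

For the second claim we use a change of measure, as in [22]. Let $\mathcal A=\{w:\bar\imath_t>t\bar\imath_1+x\}$, and assume it is nonempty. Let $\mathsf I_{\mathcal A}$ be the function of (F3) for $W$ conditioned on $\mathcal A$. Then
$$\mathbb E[\bar\imath_t\,|\,W\in\mathcal A]=\mathsf I_{\mathcal A}(t)+D\big(P_{Z_t|W\in\mathcal A}\,\big\|\,P_{Z_t}\big).$$
The divergence lies between $0$ and $\ln(1/\mathbb P[\mathcal A])$, and the same holds at strength $1$. Since $\mathsf I_{\mathcal A}(t)\le t\,\mathsf I_{\mathcal A}(1)$,
$$x<\mathbb E[\bar\imath_t-t\bar\imath_1\,|\,W\in\mathcal A]\le\ln(1/\mathbb P[\mathcal A]). \qquad ∎$$
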